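# An Order-Tight Lower Bound on the Excess Age of Changed Information for Uncoded Updates over Long Erasure Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**—The age of changed information (AoCI) counts a status update as fresh only if it changes the content held by the destination. It is never smaller than the age of information (AoI). In this paper, we ask how close to the AoI a policy can bring it. On one erasure link with an i.i.d. uniform binary source, retransmitting stored samples improves the known optimum by a factor that approaches two as the link degrades and never exceeds two. Our main result concerns $n$ independent erasure links in series with success probability $p\in(0,1)$, where each link carries one uncoded update per slot and the destination discards obsolete updates. The minimum average AoI is $n/p$. For a fixed irreducible $M$-state Markov source and all sufficiently large $n$, the minimum average AoCI exceeds $n/p$ by
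$$\Theta\!\left(\frac{\sqrt{n(1-p)}}{p}\cdot\frac{(\ln M)^{3/2}}{M^{3}}\right),$$
with absolute implied constants. The lower bound holds even for centralized policies with unlimited buffers that know the whole source path and all past erasures. A policy without feedback attains the same order. For an i.i.d. uniform source, the best policy that uses content only after delivery has $1/M$ in place of $(\ln M)^{3/2}/M^3$.

## I. Introduction

Monitoring and control in the Internet of Things depend on fresh status updates, which often reach their destination through unreliable links. The standard measure of freshness is the age of information (AoI) [1]. Lin, Wang, Xu, Sun and Chen [2] observed that the AoI also rewards updates that repeat what the destination already holds. They proposed the age of changed information (AoCI), which drops only when the received content changes. For one erasure link and an i.i.d. uniform binary source, they showed that a threshold policy minimizes the average AoCI plus update cost.

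Since the AoCI is at least the AoI, one may ask how much of the difference a better policy could remove. The journal version [3] treats $M$-state sources, gives a structural result under a condition on the return probability, and finds the optimal threshold for equiprobable transitions. Both papers consider a single link, decide from the state of the destination, and discard failed updates because retransmission does not help the AoI.

On multi-hop paths, the average AoI and the average version age under newest-first forwarding are sums of per-link terms [4]–[6]. These metrics depend only on the newest delivered update, so nothing is lost when one update overtakes another. The AoCI is different: if an update is overtaken, its two neighbors may carry equal content, and the later one then fails to reset the age. Avoiding this by spacing the updates, as is done for bits in [7], makes them less frequent. Avoiding it by queueing is also costly, since the second of two customers falls behind by order $\sqrt n$ over $n$ queues [8]. To our knowledge, no lower bound on the AoCI beyond the AoI has been proved for relayed updates.

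In this paper, we first show that storing samples improves the optimum of [2] by at most a factor of two, and that this factor is sharp. On one link with a symmetric binary source, the gap between AoCI and AoI can be kept bounded however poor the link is. We then prove that no such improvement exists on a long path whose links carry one uncoded update per slot. For a fixed irreducible $M$-state source and large $n$, the smallest gap has order $\sqrt n\,(\ln M)^{3/2}/M^3$. In particular, it has order $\sqrt n$ for the binary source of [2]. With the information structure of [2], [3] and an i.i.d. uniform source, the smallest gap has order $\sqrt n/M$.

The proofs represent updates by coalescing random walks. Under zero-wait updating, runs of equal content then resemble the domains of the one-dimensional Potts model [9]. The probabilistic tools are classical [10]–[12]. Our contributions are a converse that covers every way of storing, dropping and reordering updates, and a policy that matches it.

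Section II sets up the model. Section III states the bounds and the policies, Section IV compares them, and Section V concludes. Proofs are in the Appendix.

## II. System Overview

### A. System Model

Time is slotted. Node $0$ is a sensor, nodes $1,\dots,n-1$ are relays, and node $n$ is the destination. The source $\{X_t\}$ takes values in $\{0,\dots,M-1\}$, where $M\ge2$. If the sensor samples at the beginning of slot $g$, it obtains *update $g$*, which has timestamp $g$ and content $X_g$.

Link $i$ joins node $i-1$ to node $i$. In each slot it can carry one update held by node $i-1$. Updates are neither altered nor combined. An update sent in slot $t$ is available at node $i$ at time $t+1$ if $h_{i,t}=1$, and is erased otherwise. The variables $h_{i,t}$ are i.i.d. Bernoulli with parameter $p\in(0,1)$ and are independent of the source. We write $q=1-p$. All links may operate at once, and buffers are unlimited.

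Let $a_t=1$ if the sensor samples or transmits in slot $t$, and $a_t=0$ otherwise. An active slot costs $C_u\ge0$. The model of [2] is the case $n=1$, $M=2$ in which only the current sample may be sent. Its source changes state with probability $p_c$ in each slot.

### B. Freshness Metric

The destination *accepts* an update only if it is newer than all previously accepted ones. An accepted update is a *change* if its content differs from that of the preceding accepted update. Let $U'(t)$ be the timestamp of the latest change accepted by time $t$. Initially $U'(0)=-1$ and the content is $0$. Following [2], the AoCI is
$$\Delta_t=t-U'(t).$$

### C. Problem Formulation

A policy $\pi$ selects all sampling and forwarding actions. It may be centralized and randomized, and it may use all samples taken so far and all channel outcomes of earlier slots. With a weight $\omega\ge0$, its total average cost is
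$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[\Delta_t+\omega C_ua_t].$$
Let $J_n^*=\inf_\pi J(\pi)$. A policy is *receiver-driven* if it uses the content of an update only after the destination has accepted that update. The AoCI-based policies of [2], [3] are receiver-driven.

The natural scale of our results is
$$\lambda=\sqrt{nq}/p,$$
the standard deviation of the time a lone update needs to cross the path. The letters $c$ and $K$ denote positive absolute constants whose values may vary from line to line.

## III. Lower Bounds and Updating Policy Design

### A. Random Walk Characterization

Extend the array $h_{i,t}$ independently to all $i\ge1$. A *walk* is a path satisfying
$$\gamma(t+1)=\gamma(t)+h_{\gamma(t)+1,t}.$$
It describes an update that is forwarded in every slot. Walks move independently until they meet, and coincide afterwards. Let $\gamma_g$ be the walk that starts at node $0$ at time $g$, and let $A_g$ be the time at which it reaches node $n$. Then $A_g$ is nondecreasing in $g$, and $A_g-g$ has mean $n/p$ and variance $\lambda^2$.

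The *shadow* $\tilde\gamma$ of a walk $\gamma$, started at time $s$, has $\tilde\gamma(s)=\gamma(s)$. It stays put in any slot $t$ with $\tilde\gamma(t)=\gamma(t)$, and moves as a walk otherwise. The *position* $\xi_g(t)$ of update $g$ is the highest node that has received it by time $t$. An update that has not been generated has position $0$. The first lemma expresses the capacity constraint.

**Lemma 1.** *Let $\mathcal G$ be a set of updates whose positions at time $s$ are at most $\gamma(s)$, and start the shadow at time $s$. Under any policy and at any time $t\ge s$, no member of $\mathcal G$ has position above $\gamma(t)$, and at most one has position above $\tilde\gamma(t)$.*

*Proof:* See Appendix A. ∎

Define $D_g=\inf\{t:U'(t)\ge g\}$, the first time at which a change with timestamp at least $g$ is accepted. It is nondecreasing in $g$, and Lemma 1 gives $D_g\ge A_g$. The next lemma relates this difference to the cost.

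**Lemma 2.** *For every policy and every $r\ge0$,*
$$J(\pi)\ge\frac np+r\liminf_{T\to\infty}\frac1T\sum_{g<T}\Pr(D_g\ge A_g+r),\tag{1}$$
$$J(\pi)\le\frac np+\omega C_u+\limsup_{T\to\infty}\frac1T\sum_{g<T}\mathbb E[D_g-A_g].\tag{2}$$

*Proof:* See Appendix B. ∎

The term $n/p$ is the minimum average AoI. It is attained by the *zero-wait policy*, in which the sensor sends a new sample in every slot and each relay sends its newest update (cf. [6]).

### B. A Single Link

Suppose that each transmission resets the age with probability $s$. The formula of [2] for the cost of an integer threshold $\Omega\ge1$ can be written as
$$J_\Omega(s)=\frac{\mu+1}2+\frac1\mu\left(\frac{1-s}{2s^2}+\frac{\omega C_u}s\right),\qquad\mu=\Omega-1+\frac1s.\tag{3}$$
Put $F(s)=\min_\Omega J_\Omega(s)$. For $p_c=1/2$, the optimal cost in the model of [2] is $F(p/2)$.

**Theorem 3.** *Let $n=1$, and let the source be the symmetric binary chain with $p_c\in(0,1)$. Then*
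$$F(p)\le J_1^*\le\frac1p+\frac1{p_c}+\omega C_u.$$
*If $p_c=1/2$, then $F(p/2)/J_1^*\le2$, and this ratio tends to $2$ as $p\to0$ with $\omega C_u$ fixed.*

*Proof:* See Appendix C. ∎

The upper bound comes from a *retransmission policy*. The sensor samples in every slot. It sends the newest sample that is newer than the destination's update and differs from it, if there is one. Thus an old sample can be worth more than a new one for the AoCI.

### C. Lower Bound and an Order-Optimal Policy for Long Paths

We now state the main result.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $p\in(0,1)$, $M\ge2$ and $n\ge n_0(p,M)$, every source on $M$ symbols, and every policy,*
$$J(\pi)\ge\frac np+c\,\lambda\,\frac{(\ln M)^{3/2}}{M^3}.$$
*This remains true if the policy knows the entire source path in advance.*

*Proof:* See Appendix E. ∎

The idea is that, early on the path, the capacity constraint leaves at most one update near the front of each of many groups. Many pairs of these front updates have equal content. Later erasures may make such a pair consecutive and leave no room for another update between them.

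The matching policy uses the content as a slowly advancing sequence number, in the spirit of the alternating-bit protocol [13].

**Rotating-target policy.** Divide time into windows of length
$$w=\left\lceil\frac{32\sqrt{\ln M}}{M}\,\lambda\right\rceil.$$
The target symbol of slot $t$ is $\lfloor t/w\rfloor\bmod M$, and slot $t$ is a *match* if $X_t$ equals its target. In every slot, the sensor samples and sends the update of the latest match, if any. Each relay sends its newest update. The policy needs no feedback, and each node stores one update.

**Theorem 5.** *There is an absolute constant $K$ with the following property. Fix $p\in(0,1)$, $\omega C_u$, and an irreducible Markov source with $M\ge2$ states. For all sufficiently large $n$, the rotating-target policy satisfies*
$$J(\pi)\le\frac np+K\lambda\,\frac{(\ln M)^{3/2}}{M^3}.$$

*Proof:* See Appendix F. ∎

The dependence on $M$ has a simple reading. Repeated deliveries from one window of length $\varepsilon\lambda$ cost order $\varepsilon^3\lambda$, since they require three nearby walks to avoid each other. Skipping a whole rotation is rare enough once $M\varepsilon$ has order $\sqrt{\ln M}$.

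The last theorem shows what is lost when content is not inspected before delivery.

**Theorem 6.** *Fix $p\in(0,1)$, $\omega C_u$, and an i.i.d. uniform source on $M\ge2$ symbols. For all sufficiently large $n$, every receiver-driven policy has $J(\pi)\ge n/p+\lambda/(5M)$, and the zero-wait policy has $J(\pi)\le n/p+K\lambda/M$.*

*Proof:* See Appendix G. ∎

## IV. Performance Comparison

The comparisons below are analytical. On one link with $p=0.01$, $p_c=1/2$ and $\omega C_u=12$, the optimal threshold policy of [2] costs at least $200$. The retransmission policy costs at most $114$, and no policy costs less than $100$.

For a long path and an i.i.d. uniform source, Theorems 4–6 give the following picture.

| Policy | Excess cost $J-n/p$ |
|---|---|
| Zero-wait | $\Theta(\lambda/M)$ |
| Best receiver-driven policy | $\Theta(\lambda/M)$ |
| Rotating-target | $\Theta(\lambda(\ln M)^{3/2}/M^3)$ |
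| Best policy, even with the source path known | $\Theta(\lambda(\ln M)^{3/2}/M^3)$ |

For a binary source, no policy reduces the excess of zero-wait by more than a constant factor. For large alphabets, inspecting the content reduces it by a factor of order $M^2/(\ln M)^{3/2}$. Here $n$ is taken large after $M$ is fixed, and the constants are not optimized.

The limit of one update per slot is necessary for Theorem 4. Suppose that a link could carry two. In slot $s$, let the sensor send the pair $(s',s)$, where $s'$ is the latest earlier slot with $X_{s'}\ne X_s$. Let the relays forward the newest pair, and let the destination process it in timestamp order.

After this pair arrives, $U'>s'$. Indeed, either $s'$ and $s$ become the last two accepted updates, or an earlier pair with the same $s'$ has already arrived and induction applies. Hence $D_g\le A_\nu$, where $\nu$ is the first slot after $g$ with $X_\nu\ne X_g$. Inequality (2) does not use the capacity constraint, so the symmetric binary source would have excess at most $1/p_c+\omega C_u$ for every $n$.

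## V. Conclusion

We have determined how closely the AoCI can approach the AoI in two settings. In the single-link case solved in [2], stored samples give a sharp factor of two. On long erasure paths carrying one uncoded update per slot, the optimal gap for an irreducible $M$-state source has order $\lambda(\ln M)^{3/2}/M^3$. The exact constant, alphabets that grow with $n$, and transmission costs at the relays are left open.

## Appendix

### A. Proof of Lemma 1

The map $z\mapsto z+h_{z+1,t}$ is nondecreasing, and every policy satisfies
$$\xi_g(t+1)\le\xi_g(t)+h_{\xi_g(t)+1,t}.$$
Hence an update at or behind a walk stays at or behind it. This proves the first claim.

For the second claim, use induction on $t$. If $\tilde\gamma(t)<\gamma(t)$, the shadow moves as a walk in slot $t$, so no further update passes it. If $\tilde\gamma(t)=\gamma(t)=z$, all members of $\mathcal G$ have position at most $z$, and link $z+1$ carries at most one of them in slot $t$. ∎

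### B. Proof of Lemma 2

The age $\Delta_t$ counts the timestamps $g$ with $U'(t)<g\le t$. Therefore
$$\sum_{t<T}\Delta_t=\sum_{g<T}\big(\min\{D_g,T\}-g\big).$$
Since $\mathbb E[A_g-g]=n/p$, this gives (2). For (1), note that
$$\min\{D_g,T\}\ge A_g+r\mathbf 1\{D_g\ge A_g+r\}-(A_g+r-T)^+.$$
The expectations of the last terms sum to at most $\sum_{k\ge1}\mathbb E(A_0+r-k)^+$. This is finite and independent of $T$. ∎

### C. Proof of Theorem 3

*Upper bound.* Under the retransmission policy, every accepted update is a change. Let $\nu$ be the first slot after $g$ with $X_\nu\ne X_g$. In any slot $t\ge\nu$ with $U'(t)<g$, one of the updates $g$ and $\nu$ differs from the destination's content. The update sent in that slot therefore has timestamp at least $g$. Thus $D_g\le A_\nu$. Since $\mathbb E[A_\nu-A_g]=1/p_c$, (2) gives the bound.

*Lower bound.* Let $\delta_0=1$. Let $\delta_{t+1}=1$ if $a_th_{1,t}=1$, and $\delta_{t+1}=\delta_t+1$ otherwise. Then $\Delta_t\ge\delta_t$. We include the standard verification that $\theta=F(p)$ is optimal for $\delta_t$ among history-dependent policies. Write $C=\omega C_u$.

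Starting from age $k$, consider the expected sum of $\delta_t+Ca_t-\theta$ up to the next reset. Let $V(k)$ be its minimum over thresholds $\Omega\ge k$. The definition of $\theta$ gives $V(1)=0$. Raising the threshold from $\Omega$ to $\Omega+1$ changes the expected sum by $\Omega-\theta+1/p$. So the best threshold is $\max\{k,\Omega^*\}$, where $\Omega^*$ is the least positive integer not below $\theta-1/p$. In particular,
$$V(k)=\frac{k+C-\theta}p+\frac q{p^2},\qquad k\ge\Omega^*.$$

We claim that
$$V(k)\le k-\theta+\min\{V(k+1),\;C+qV(k+1)\}.$$
The first alternative holds by definition, and the second holds with equality for $k\ge\Omega^*$. For $k<\Omega^*$, the idle costs before $\Omega^*$ are negative, so $pV(k+1)\le pV(\Omega^*)<C$. The second alternative then follows from the first.

Telescoping gives $\sum_{t<T}\mathbb E[\delta_t+Ca_t]\ge T\theta-\mathbb EV(\delta_T)$. If $J(\pi)<\infty$, then $\liminf_T\mathbb E\delta_T/T=0$. As $V$ grows linearly, $J(\pi)\ge\theta$.

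*The ratio.* With $\mu=\Omega-1+1/p$, formula (3) gives
$$2J_\Omega(p)-J_{2\Omega-1}(p/2)=\frac12-\frac1{2p\mu}+\frac C{p\mu}\ge0.$$
Hence $F(p/2)\le2F(p)\le2J_1^*$. Formula (3) also gives $F(s)\ge1/s$. The ratio is therefore at least $(2/p)/(1/p+2+C)$, which tends to $2$. ∎

### D. Estimates for Coalescing Walks

From now on $p$ and $M$ are fixed and $n\to\infty$. Put
$$R=\sqrt{nq}=p\lambda,\qquad N=\lfloor n/p-n^{2/3}\rfloor,$$
so that $pqN\sim R^2$. We use three facts.

**(P1) Scaling limit.** Take finitely many walks that start at a common time from nodes $O(R)$ apart, or from node $0$ at times $O(\lambda)$ apart. Remove the common drift, and divide space by $R$ and time by $N$. If the scaled offsets converge, the paths and their meeting times converge jointly to those of coalescing standard Brownian motions [10]. A starting delay of $x\lambda$ becomes an offset of $-x$.

This follows from Donsker's theorem and continuous mapping, because the walks are independent until they meet and cannot cross without meeting. By passing to subsequences, the resulting estimates are uniform over bounded offsets. Two such Brownian motions at distance $x$ remain apart up to time $t$ with probability $\operatorname{erf}(x/(2\sqrt t))$.

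**(P2) Arrival times.** A walk at node $pN+O(n^{3/5})$ at time $N$ is $\Theta(n^{2/3})$ links short of the destination. Its remaining travel time has variance $O(n^{2/3})=o(\lambda^2)$. If two such walks are $y$ nodes apart at time $N$, their arrival times differ by $y/p$, up to an error that is $o(\lambda)$ in probability. We always place the time origin within $O(\lambda)$ of the timestamps considered, so the walks below are in this range with probability $1-o(1)$.

**(P3) Lag of a shadow.** For fixed $\beta>0$, conditionally on the past at the start of a shadow, its lag $\gamma-\tilde\gamma$ after $k$ slots is at most $\beta\sqrt{pqk}$ with probability at most $\beta/\sqrt\pi+o(1)$ as $k\to\infty$.

To see this, let $\eta_t$ and $\eta_t'$ be the channel outcomes in front of $\gamma$ and $\tilde\gamma$. When the two paths coincide, take for $\eta_t'$ an independent Bernoulli variable with parameter $p$ instead. The pairs $(\eta_t,\eta_t')$ are i.i.d. with independent components, and the lag satisfies
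$$L_{t+1}\ge\max\{L_t+\eta_t-\eta_t',\,0\}.$$
It therefore dominates in distribution the running maximum of a centered walk with step variance $2pq$. Divided by $\sqrt{pqk}$, this maximum converges to $|\mathcal N(0,2)|$, whose density is at most $1/\sqrt\pi$.

**Lemma 7.** *Let $Z_1\ge Z_2\ge\cdots$ be coalescing standard Brownian motions.*

*(a) If $Z_1,Z_2,Z_3$ start in an interval of length $\varepsilon\le14$, then*
$$\mathbb E\big[Z_2(1)-Z_3(1);\ \text{no two meet before time }1\big]\le K\varepsilon^3.$$

*(b) Let $0<\varepsilon\le1/4$ and $x\ge4\varepsilon$, and start $Z_1,\dots,Z_4$ at $x+\varepsilon,\ x,\ \varepsilon,\ 0$. With probability at least $c\,\varepsilon^2\min\{x,1\}e^{-8x^2}$, the motions $Z_2,Z_3$ meet before time $1/2$, and both $Z_1-Z_2$ and $Z_3-Z_4$ exceed $1$ at time $1/2$.*

*Proof:* Let $\varphi_t$ be the Gaussian density of variance $t$, and put $\mathcal V(\mathbf y)=\prod_{i<j}(y_i-y_j)$. By the Karlin–McGregor formula [11], three motions go from $\mathbf x$ to $\mathbf y$ in time $t$ without meeting with density $f_t(\mathbf x,\mathbf y)=\det[\varphi_t(y_j-x_i)]$. The Harish-Chandra–Itzykson–Zuber formula [12] states that
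$$\det[e^{x_iy_j/t}]=\frac{\mathcal V(\mathbf x)\mathcal V(\mathbf y)}{2t^3}\,\mathbb E\exp\!\Big(\tfrac1t\operatorname{tr}\big(\operatorname{diag}(\mathbf x)\,U\operatorname{diag}(\mathbf y)\,U^*\big)\Big),$$
where $U$ is a Haar-distributed $3\times3$ unitary matrix. The trace has absolute value at most $|\mathbf x||\mathbf y|$, so
$$e^{-(|\mathbf x|+|\mathbf y|)^2/2t}\le\frac{2t^3(2\pi t)^{3/2}f_t(\mathbf x,\mathbf y)}{\mathcal V(\mathbf x)\mathcal V(\mathbf y)}\le e^{-(|\mathbf x|-|\mathbf y|)^2/2t}.\tag{4}$$
For (a), translate $\mathbf x$ into $[0,\varepsilon]^3$, use $\mathcal V(\mathbf x)\le\varepsilon^3$, and integrate the upper bound against $y_2-y_3$.

For (b), put $\rho=\min\{x,1\}/4$, so that $\varepsilon\le\rho\le1/4$. Drive the system by independent motions $B_1,\dots,B_4$, and let a merged pair follow its upper member. We use three stages.

*Stage 1, of duration $\rho^2$.* The processes
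$$G_1=B_1-B_2,\qquad G_2=B_3-B_4,\qquad H=(B_1+B_2-B_3-B_4)/2$$
are independent and start at $\varepsilon,\varepsilon,x$. When $G_i$ is killed outside $(0,2\rho)$, its density at time $\rho^2$ is
$$\frac1\rho\sum_{k\ge1}e^{-k^2\pi^2/4}\sin\frac{k\pi\varepsilon}{2\rho}\,\sin\frac{k\pi y}{2\rho}.$$
Since $|\sin k\alpha|\le k\sin\alpha$ on $[0,\pi]$, the sum is at least half its first term. So $G_i$ stays in $(0,2\rho)$ and ends in $[\rho/2,3\rho/2]$ with probability at least $c\varepsilon/\rho$.

By the Cameron–Martin formula and symmetry, $H$ stays within $\rho$ of the straight line from $x$ to $4\rho$ with probability at least
$$c\,e^{-(x-4\rho)^2/(2\rho^2)}\ge c\,e^{-8x^2}.$$
On these three events, $B_2-B_3=H-(G_1+G_2)/2$ stays positive. No meeting occurs, and all three gaps end in $[\rho/2,5\rho]$.

*Stage 2, of duration $\rho^2$.* Require the increments of $B_1,\dots,B_4$ to stay within $\rho/8$ of linear paths with total displacements $2\rho,\ 0,\ 6\rho,\ -2\rho$. By scaling, the probability of this event is a positive absolute constant. On it, only the middle two motions merge, and the two remaining gaps end in $[2\rho,13\rho]$.

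*Stage 3, of duration $1/2-2\rho^2\in[3/8,1/2]$.* Translate the three starting points into a bounded interval. By the lower bound in (4), the motions avoid each other and end with both gaps above $1$ with probability at least $c\rho^3$.

The product of the three bounds is $c(\varepsilon/\rho)^2e^{-8x^2}\rho^3$, as required. ∎

### E. Proof of Theorem 4

Set
$$\varepsilon=\frac{\sqrt{\ln M}}{2000M},\qquad\ell=\lceil\varepsilon R\rceil,\qquad m=\lceil\ell/p\rceil,\qquad\tau=\lfloor100\varepsilon^2N\rfloor.$$
Divide the timestamps into frames of length $400Mm$. Fix one frame and count time from its beginning. None of the estimates below depends on the frame, the source or the policy. For $0\le j<4M$, define
$$g_j=100mj,\qquad I_j=\{g_j,\dots,g_j+m-1\},\qquad z_j=\gamma_{g_j}(\tau).$$
For large $n$, the whole frame precedes time $\tau$.

*Step 1: most blocks have at most one update near their front.* Call block $I_j$ *good* if:

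1. $\gamma_{g_j+m}(\tau)=z_j$;
2. the shadow of $\gamma_{g_j}$, started at time $g_j$, is at most $z_j-\ell$ at time $\tau$;
3. $|z_j-p(\tau-g_j)|\le30\ell$.

We have $\sqrt{pq(\tau-g_j)}\sim10\ell$. By (P1), (P3) and Chebyshev's inequality, the three failure probabilities are asymptotically at most $\operatorname{erf}(1/20)$, $1/(10\sqrt\pi)$ and $1/9$. Their sum is below $1/4$. So the expected number of good blocks is at least $3M$ for large $n$.

Let $I_j$ be good. By Lemma 1, every update with timestamp at least $g_j$ has position at most $z_j$ at time $\tau$, and at most one has position above $z_j-\ell$. Call that update, if it exists, the *leader* of $I_j$. Label the block with the content of its leader, or with $0$ if it has none.

Form a maximal family of disjoint pairs of good blocks with equal labels. At most $M$ good blocks remain unpaired, so the expected number of pairs is at least $M$. Now condition on the source path, the policy's random seed, and the channel outcomes before time $\tau$. This fixes the pairs and leaves the later channel outcomes i.i.d.

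*Step 2: an unfavorable channel event.* Fix a pair $I_j,I_k$ with $j<k$. By condition 3, for large $n$,
$$x:=\frac{z_j-z_k}R\in[40\varepsilon,\,400M\varepsilon]=\big[40\varepsilon,\ \tfrac15\sqrt{\ln M}\big].$$
If $x\le1$, then $xe^{-8x^2}\ge c\varepsilon$. If $x>1$, then $e^{-8x^2}\ge M^{-1/3}\ge\varepsilon$. In both cases the bound of Lemma 7(b) is at least $c\varepsilon^3$.

Start walks $W_1,\dots,W_4$ at time $\tau$ from $z_j,\ z_j-\ell,\ z_k,\ z_k-\ell$. By (P1), with probability at least $c\varepsilon^3$ we have, at time $\tau'=\tau+\lfloor N/2\rfloor$,
$$W_2=W_3,\qquad W_1-W_2>R,\qquad W_3-W_4>R.$$

Let $c_0>0$ be the probability that three independent standard Brownian motions from $0$ stay in $(-1/4,1/4)$ up to time $1/2$. Put $\beta=c_0/8$. Given the preceding event, both gaps still exceed $R/2$ at time $N$ with probability at least $c_0-o(1)$.

Start the shadow $\tilde W_2$ at time $\tau'$. Since $N-\tau'\ge N/4$, (P3) shows that its lag at time $N$ is below $2\beta R$ with probability at most $4\beta/\sqrt\pi+o(1)$. By a union bound, with conditional probability at least $c_0/2$ the nodes
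$$y_1=W_1(N),\qquad y_2=W_2(N)=W_3(N),\qquad y_3=\max\{W_4(N),\tilde W_2(N)\}$$
satisfy $y_1-y_2\ge2\beta R$ and $y_2-y_3\ge2\beta R$.

Let $T_i$ be the time at which the walk from $y_i$ at time $N$ reaches the destination, and put $r=\beta\lambda$. By (P2), the event
$$\mathcal E=\{W_2(\tau')=W_3(\tau'),\ \ y_1<n,\ \ T_2-T_1\ge r,\ \ T_3-T_2\ge r\}$$
has probability at least $c\varepsilon^3$ for large $n$. The $o(1)$ errors are absorbed because $\varepsilon$ is fixed.

*Step 3: on $\mathcal E$, one of the two blocks is late.* By condition 1, $A_g=T_1$ for $g\in I_j$ and $A_g=T_2$ for $g\in I_k$. We claim that
$$D_{g_j}\ge T_2\quad\text{or}\quad D_{g_k}\ge T_3.\tag{5}$$

Suppose not. Then a change $u\ge g_j$ is accepted before $T_2$, and a change $v\ge g_k$ is accepted before $T_3$. An update at or behind $W_2$ at time $\tau$ cannot arrive before $T_2$, so $u$ is the leader of $I_j$. An update at or behind $W_4$ at time $\tau$ cannot arrive before $T_3$, so $v$ is the leader of $I_k$. Moreover, $\xi_u(\tau)>z_j-\ell>z_k$, which forces $u<g_k\le v$.

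The updates $u$ and $v$ have equal content, and $v$ is a change. So the destination accepts some update $s$ with $u<s<v$ before it accepts $v$. Since $s\ge g_j$ and $s$ is not the leader of $I_j$, we have $\xi_s(\tau)\le z_j-\ell$.

Thus both $s$ and $v$ are at or behind $W_2$ at time $\tau$, and hence at time $\tau'$. By Lemma 1, one of them has position at most $\tilde W_2(N)\le y_3$ at time $N$. That update cannot arrive before $T_3$. This contradiction proves (5).

*Step 4: counting.* Since $D_g$ is nondecreasing, (5) implies that all $m$ timestamps of one of the two blocks satisfy $D_g\ge A_g+r$. The pairs are disjoint, so the expected number of such timestamps in a frame is at least $M\cdot c\varepsilon^3\cdot m$. The frame has length $400Mm$, and (1) yields
$$J(\pi)\ge\frac np+\frac{c\beta}{400}\,\varepsilon^3\lambda.$$
Substituting the value of $\varepsilon$ proves the theorem. ∎

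### F. Proof of Theorem 5

Here put $\varepsilon=32\sqrt{\ln M}/M$, so that $w=\lceil\varepsilon\lambda\rceil$ and $26/M\le\varepsilon\le14$. Let $\psi(s)$ be the latest match not after slot $s$. Call $s$ a *survivor* if $A_s<A_{s+1}$.

By induction on $t$, the newest update at node $i\ge1$ at time $t$ is $\psi(s)$, where $s$ is the latest slot with $\gamma_s(t)\ge i$. So the destination receives $\psi(s)$ at time $A_s$ for each survivor $s$, in order, and accepts nothing else.

*Step 1: a second-moment bound.* We show that, for large $n$ and all $g$,
$$\big(\mathbb E(D_g-A_g)^2\big)^{1/2}\le KM^3\lambda.\tag{6}$$

Put $\Lambda=M^2w$ and fix a symbol $\sigma\in\{0,1\}$. Let $e_1\ge g$ be the first starting slot of a window with target $\sigma$, and let $e_j=e_1+(j-1)\Lambda$. Each $e_j$ starts a window with target $\sigma$. Put $u_j=e_j+\lfloor w/2\rfloor$ and $v_j=e_j+w$. Trial $j$ *succeeds* if:

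1. $A_{u_j}<A_{v_j}$;
2. both $\gamma_{u_j}$ and $\gamma_{v_j}$ reach every node $i\le n$ within $\Lambda/3$ of time $e_j+i/p$;
3. the interval $[e_j,u_j)$ contains a match.

By (P1) and (P2), condition 1 has limiting probability $\operatorname{erf}(\varepsilon/4)\ge\operatorname{erf}(6/M)\ge1.9/M$. Since $\Lambda/3-w\ge\Lambda/12\ge2M\lambda$, Kolmogorov's maximal inequality shows that condition 2 fails with probability at most $1/(2M^2)$.

The event that conditions 1 and 2 both hold depends only on those $h_{i,t}$ with
$$t-e_j-i/p\in[-\Lambda/3-1/p,\ \Lambda/3].$$
These sets are disjoint for different $j$ when $n$ is large, so the events are independent. By irreducibility, condition 3 has probability $1-o(1)$ given any earlier source history. Each trial therefore succeeds with conditional probability at least $1/M$, and the index $\nu_\sigma$ of the first success satisfies $\mathbb E\nu_\sigma^2\le2M^2$.

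If trial $j$ succeeds, then $[u_j,v_j)$ contains a survivor. An update with content $\sigma$ and timestamp at least $g$ is then accepted by time $g+n/p+j\Lambda$. Once this has happened for both symbols, a change with timestamp at least $g$ has been accepted. Hence
$$D_g\le g+n/p+\Lambda\max\{\nu_0,\nu_1\}.$$
The left side of (6) is thus at most $\lambda+2M\Lambda\le KM^3\lambda$.

*Step 2: an exceptional event.* Let $g\ge2Mw$, and let $[b_0,b_1)$ be the window containing $g$. Put $d=\lfloor(M-1)w/2\rfloor$, $k=\lceil n^{1/4}\rceil$ and $I=[g-d-k,\ b_1+d]$. Let $\mathcal B$ be the union of the following events:

- $A_{s-d}=A_s$ or $A_s=A_{s+d}$, for some $s\in\{g,b_1\}$;
- some $k$ consecutive slots in $I$ contain no match;
- $[e,e+k)$ contains a survivor, where $e$ is $g$ or a window boundary in $I$.

The limit of $d/\lambda$ is at least $8\sqrt{\ln M}$. By (P1), (P2) and $1-\operatorname{erf}(y)\le e^{-y^2}$, the first event has probability at most $4M^{-16}+o(1)$.

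The second event requires the source to avoid a fixed state for at least $k/2$ consecutive slots. Hitting times of a finite irreducible chain have exponential tails and $|I|=O(\sqrt n)$, so this has probability $o(1)$.

The third event requires $A_e<A_{e+k}$ for one of boundedly many $e$. It has probability $o(1)$ because $k=o(\lambda)$. Altogether, uniformly in $g$,
$$\Pr(\mathcal B)\le4M^{-16}+o(1).\tag{7}$$

*Step 3: the delay outside $\mathcal B$.* For $s\in\{g,b_1\}$, let $s^-<s\le s^+$ be the consecutive survivors around $s$. Then $A_{s^+}=A_s$. Outside $\mathcal B$, we have $s^+-s^-<(M-1)w$. In addition, $\psi(s^\pm)$ lies in the same window as $s^\pm$, and $\psi(s^+)\ge s$.

Consequently, if $s^-$ and $s^+$ lie in different windows, their targets differ. In that case $\psi(s^+)$ is a change, and $D_s=A_s$.

This always applies to $s=b_1$, so $D_g\le A_{b_1}$. It applies to $s=g$ unless both $g^-$ and $g^+$ lie in $[b_0,b_1)$, in which case $A_{b_0}<A_g<A_{b_1}$. Hence, outside $\mathcal B$,
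$$D_g-A_g\le(A_{b_1}-A_g)\,\mathbf 1\{A_{b_0}<A_g<A_{b_1}\}.$$

After division by $\lambda$, the right side is bounded in $L^2$. By (P1), (P2) and Lemma 7(a), its expectation is then at most $K\varepsilon^3+o(1)$. On $\mathcal B$, we apply the Cauchy–Schwarz inequality with (6) and (7). This gives, uniformly in $g\ge2Mw$,
$$\mathbb E[D_g-A_g]\le\big(K\varepsilon^3+KM^{-5}+o(1)\big)\lambda.$$
The finitely many smaller $g$ have finite expectation by (6). Since $M^{-5}\le\varepsilon^3$ and $\omega C_u=o(\lambda)$, (2) proves the theorem. ∎

### G. Proof of Theorem 6

*Lower bound.* Start the shadow of $\gamma_g$ at time $g$. By (P3), its lag after $N$ slots exceeds $R$ with probability at least $1-1/\sqrt\pi-o(1)$. By Lemma 1 and (P2), there is then a channel event of probability at least $2/5$ on which at most one update with timestamp at least $g$ arrives before $A_g+\lambda/2$.

Condition on all channel outcomes and on the random seed. Under a receiver-driven policy, the first accepted timestamp $v\ge g$ and the content that it replaces are determined by $X_0,\dots,X_{g-1}$. If no such $v$ exists, then $D_g=\infty$. Otherwise, $X_v$ repeats the previous content with conditional probability $1/M$, and a second update is needed. Hence
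$$\Pr(D_g\ge A_g+\lambda/2)\ge\frac2{5M},$$
and (1) gives the lower bound.

*Upper bound.* Under zero-wait, the accepted updates are exactly the survivors. The first change with timestamp at least $g$ is the $k$-th survivor from $g$ onward with probability $(1-1/M)M^{-(k-1)}$, independently of the channel. If $k=1$, then $D_g=A_g$.

For $k\ge2$, use the trials of Appendix F, Step 1, with $e_1=g$, with the values of $w$ and $\Lambda$ for $M=2$, and without condition 3. They succeed independently with probability at least $1/2$, and $\Lambda\le K\lambda$. Each success supplies a new survivor, so the $k$-th survivor has expected arrival time at most $g+n/p+2k\Lambda$. Therefore
$$\mathbb E[D_g-A_g]\le\sum_{k\ge2}2k\Lambda\,M^{-(k-1)}\le\frac{K\lambda}M,$$
and (2) completes the proof. ∎
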